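\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cm}{\operatorname{cm}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{The Hartigan--Wong Method in Fixed Dimension:\\
\PSPACE-Complete in Input Order, Polynomial in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hartigan--Wong algorithm for $k$-means clustering scans the points in input order and moves a point whenever this lowers the cost. We show that it can take $2^{\Omega(\sqrt n)}$ iterations for two clusters in dimension $24$, even when it is initialized by $k$-means++, and that predicting its output on such inputs is \PSPACE-complete. Earlier lower bounds required the number of clusters $k$ or the dimension $d$ to grow with $n$. When $k$ and $d$ are fixed, Lloyd's method runs in polynomial time, and so does an exact algorithm.

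We also show that the fixed scanning order is the cause. If the points are reshuffled before every scan, or if a best move is always chosen, then the expected number of iterations is at most $(50nk)^{kd}\cdot\poly(n)$ on every input with real coordinates.
\end{abstract}

\section{Introduction}

The $k$-means problem asks for a partition of $n$ points in $\R^d$ into $k$ clusters that minimizes the total squared distance from the points to the means of their clusters. In practice it is solved by local search, and two heuristics dominate.

Lloyd's method \cite{Lloyd} alternates between assigning all points to their nearest centers and recomputing the centers. It can take exponential time when $k$ grows with $n$ \cite{Vattani}, and predicting its output is \PSPACE-complete when $k$ and $d$ are part of the input \cite{RW}. However, it only visits Voronoi partitions. It therefore stops after $n^{O(kd)}$ iterations, and for the same reason an optimal clustering can be found in time $n^{O(kd)}$ \cite{Inaba}.

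The Hartigan--Wong method \cite{Hartigan,HW} moves one point at a time, and does so whenever the move lowers the cost. It is the default of the function \texttt{kmeans} in \textsf{R}. Its local optima form a subset of those of Lloyd's method and tend to be better \cite{TV}. The clusterings it passes through need not be Voronoi partitions, so the counting argument fails. To our knowledge, no worst-case bound in terms of $n$, $k$ and $d$ has improved substantially on the trivial $k^n$.

Manthey and van Rhijn \cite{MvR} constructed an improving sequence of exponential length on the line. It uses $\Theta(n)$ clusters and a pivot rule made for the instance. They also proved that the smoothed running time is polynomial for fixed $k$ and $d$. Pointing to the $n^{O(kd)}$ bound for Lloyd's method, they asked whether a worst-case construction like theirs is possible with a constant number of clusters. Manthey, Morawietz, van Rhijn and Sommer \cite{MMRS} then proved \textsf{PLS}-completeness for $k=2$, along with exponential running time and \PSPACE-completeness. In their instances the dimension grows with $n$. This leaves open whether the algorithm that is used in practice has the basic guarantee of Lloyd's method: a polynomial running time for fixed $k$ and $d$.

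We show that it does not. We consider the \emph{cyclic rule} of the published algorithm, which visits the points repeatedly in input order, together with the usual random initializations. The adversary thus chooses only the input list.

\begin{theorem}\label{thm:exp}
Fix $\delta>0$. For every $\nu\in\mathbb N$ there is a list of $n=O(\nu^2)$ distinct points in $\Q^{24}$, of polynomial bit length, on which the Hartigan--Wong method with $k=2$ and the cyclic rule performs at least $2^\nu=2^{\Omega(\sqrt n)}$ iterations. This happens with probability at least $1-\delta$ under $k$-means++ seeding, and with probability at least $1/2-\delta$ under uniform seeding.
\end{theorem}

The method can in fact carry out any polynomial-space computation on such inputs, although the optimal clustering can be computed in polynomial time.

\begin{theorem}\label{thm:pspace}
The following problem is \PSPACE-complete. Given a list of points in $\Q^{24}$ and two seeds from the list, decide whether two specified points end up in the same cluster under the Hartigan--Wong method with $k=2$ and the cyclic rule.
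\end{theorem}

A common variant draws a new random order for each pass over the data (see, e.g., \cite{CS}). Our last result shows that this change restores the guarantee of Lloyd's method. The same is true of the greedy rule. Call a move \emph{greedy} if no other move available at that moment has a larger gain.

\begin{theorem}\label{thm:upper}
Let $k\ge 2$. For any $n$ points in $\R^d$ and any initial clustering, every improving sequence contains $O\big((50nk)^{kd}\,n^6\log n\big)$ greedy moves. In particular, this bounds the number of iterations of the greedy rule. If the points are reshuffled before every sweep, then the expected number of sweeps is $O\big((50nk)^{kd}\,n^7\log n\big)$.
\end{theorem}

These bounds do not depend on the coordinates. For fixed $k$ and $d$, the gap between input order and random order can therefore be $2^{\Omega(\sqrt n)}$. Theorem~\ref{thm:upper} also shows that Theorem~\ref{thm:exp} cannot be extended to all pivot rules, in contrast to the lower bound of \cite{MMRS}.

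For $k=2$ the method resembles sequential updating in a symmetric threshold network. Such networks can have exponentially long transients \cite{GM}. Orponen \cite{Orponen} showed that they can simulate polynomial space, using a binary counter to drive the computation, and we borrow this idea. Those constructions choose the interaction matrix freely. In fixed dimension the matrix has bounded rank, so that each point sees the entire clustering through a constant number of real numbers. Our main task is to store and retrieve many bits under this restriction.

\section{Preliminaries and Notation}

For a finite nonempty set $C\subseteq\R^d$, let $\cm(C)$ be its mean and let
\begin{equation}\label{eq:pairs}
\Phi(C)=\sum_{x\in C}\|x-\cm(C)\|^2=\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|x-y\|^2 .
\end{equation}
We put $\Phi(\emptyset)=0$. The cost $\Phi(\mathcal C)$ of a partition $\mathcal C=(C_1,\dots,C_k)$ is the sum of the costs of its parts. A \emph{clustering} is a partition with nonempty parts. If $|C_i|\ge2$, then moving $x$ from $C_i$ to $C_j$ lowers the cost by the \emph{gain} \cite{TV}
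\begin{equation}\label{eq:gain}
\frac{|C_i|}{|C_i|-1}\|x-\cm(C_i)\|^2-\frac{|C_j|}{|C_j|+1}\|x-\cm(C_j)\|^2 .
\end{equation}
A move is \emph{improving} if its gain is positive. Emptying a cluster is never improving. An \emph{iteration} is one improving move, and the method stops when none is left.

To \emph{visit} a point is to make its best move, provided that this move is improving. A \emph{sweep} visits every point once. The cyclic rule uses the input order in all sweeps, and the reshuffling rule uses independent uniformly random orders. For $k=2$, the optimal-transfer and quick-transfer stages of \cite{HW} apply the same test in input order, so that algorithm follows the cyclic rule. As usual, we assume exact arithmetic and no cap on the number of iterations.

The initial clustering assigns each point to the nearest of $k$ \emph{seeds}. Uniform seeding draws distinct input points uniformly at random. For $k=2$, $k$-means++ \cite{AV} draws the first seed uniformly, and the second with probability proportional to its squared distance from the first.

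If $k=2$ and the points sum to zero, then
\begin{equation}\label{eq:two}
\Phi(C_1,C_2)=\sum_x\|x\|^2-\frac{n}{|C_1|\,|C_2|}\Big\|\sum_{x\in C_1}x\Big\|^2 .
\end{equation}

We write $A+p$ for $A\cup\{p\}$. A scalar or vector function of a set $A$ is \emph{affine} if it has the form $c_0+\sum_{p\in A}c_p$.

\section{Exponential Lower Bound}

In this section we prove Theorems~\ref{thm:exp} and~\ref{thm:pspace} by letting the method execute a simple kind of program.

Most points of the instance never move. The others are arranged in \emph{slots} around a ring, with two points in each slot. The first cluster holds one point from each of $m$ consecutive slots, and which point it holds encodes a bit. The method alternately adds a point at the front of this window and drops a point at the back. Normally the new point copies the bit that is about to be dropped, so the window carries its contents around the ring, as in a delay-line memory. The input order ensures that a slot is never visited while it lies in the interior of the window.

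The cluster sizes alternate between $(N,N+1)$ and $(N+1,N)$. By \eqref{eq:two}, the method then maximizes the squared norm of an affine function of the first cluster. We design this squared norm on two scales. A \emph{coarse potential} is constant along the intended run and rules out most other moves. An exponentially smaller \emph{fine potential} decides the remaining ties. It copies the bits, executes the instructions and pushes the window forward. Since the cost must fall on every trip around the ring, the program has to pay for each round out of a counter in its own memory.

\subsection{Programs}

A \emph{program} has bits $b_1,\dots,b_\beta\in\{0,1\}$ with given initial values and integer weights $w_i\ge0$, and a list of instructions. An \emph{instruction} $(P,D)$ consists of a partial assignment $P$ of the bits, called its pattern, and a set $D$ of at most three bits on which $P$ is defined. If the bits agree with $P$, then the instruction \emph{fires} and flips the bits in $D$. Otherwise it does nothing. With $\hat P_i=2P_i-1$, the \emph{price} of the instruction is $\sum_{i\in D}w_i\hat P_i$. This is the amount by which firing decreases $\sum_i w_ib_i$.

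The last instruction, the \emph{drain}, must have price $1$, and all others must have price $0$. The list is executed over and over, in \emph{rounds}. One of the instructions of price $0$ may be labeled \emph{accept}, and another \emph{reject}. The program halts when one of these fires. It is \emph{proper} if it halts and, until then, the drain fires every time it is executed. Its \emph{size} is the maximum of the number of bits, the number of instructions and the bit length of the largest weight.

\begin{lemma}\label{lem:programs}
\begin{enumerate}
\item[(a)] For every $\nu$ there is a proper program of size $O(\nu)$ that completes $2^\nu$ rounds.
\item[(b)] For every language in \PSPACE, a word can be transformed in polynomial time into a proper program that accepts if and only if the word is in the language.
\end{enumerate}
\end{lemma}

\begin{proof}
Take bits $a_0,\dots,a_\nu$ and $a'_0,\dots,a'_{\nu-1}$, where $a_j$ and $a'_j$ have weight $2^j$. Initially only $a_\nu$ is $1$. For $j=\nu,\dots,1$ in this order, use the following two instructions of price $0$:
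\[
(a_j,a_{j-1},a'_{j-1})\colon\ 100\mapsto011,\qquad\quad (a_{j-1},a'_{j-1})\colon\ 01\mapsto10 .
\]
The drain is $a_0\colon 1\mapsto0$. By downward induction on $j$, after the two instructions for $j$ we have $a_{j-1}=1$, unless all bits of weight at least $2^{j-1}$ are $0$. Hence the drain fires in each of the first $2^\nu$ rounds, after which all bits are $0$. For (a), insert an accept instruction with pattern $a_0=0$ just before the drain.

For (b), take a polynomial-space machine for the language. It halts within $2^\nu$ steps, where $\nu$ is polynomial in the length of the word. One step of the machine is computed by a NAND circuit of polynomial size. We store the configuration and the gate values in bits of weight $0$. A gate $z=\mathrm{NAND}(x,y)$ is evaluated by $z\colon0\mapsto1$ followed by $(x,y,z)\colon111\mapsto110$, and two such gates copy a bit. Before the drain, insert instructions that evaluate the circuit, copy its output to its input, and accept or reject if the machine has done so.
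\end{proof}

\begin{proposition}\label{prop:sim}
Fix $\delta>0$. From a proper program of size $\sigma$ one can compute in polynomial time a list of $O(\sigma^2)$ distinct points in $\Q^{24}$, two disjoint sets $G_1,G_2$ of these points, and a point $x^*$ of the list, such that the following hold.
\begin{enumerate}
\item[(a)] One seed lies in $G_1$ and the other in $G_2$ with probability at least $1-\delta$ under $k$-means++, and at least $1/2-\delta$ under uniform seeding.
\item[(b)] From any such seeds, the cyclic rule performs at least as many iterations as the program executes instructions. It ends with $x^*$ in the same cluster as the points of $G_1$ if and only if the program accepts.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:exp} follows from Proposition~\ref{prop:sim} and Lemma~\ref{lem:programs}(a). The hardness in Theorem~\ref{thm:pspace} follows in the same way from Lemma~\ref{lem:programs}(b), and membership holds because the method can be simulated in polynomial space. The rest of this section proves Proposition~\ref{prop:sim}. All constants hidden in $O(\cdot)$ below are absolute.

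\subsection{Formal Construction}\label{sec:ring}

Add unused bits so that $m=2\beta+2$ is a multiple of $6$, is at least $\sigma$, and exceeds a sufficiently large constant. Add empty instructions at the front so that there are exactly $L=2m+1$ instructions. Put
\[
T=6mL .
\]
Then $m$ divides $T/2$, $L$ divides $T$, and $\gcd(m+1,T)=1$.

\paragraph{Slots.}
The slots are the elements of $\Z_T$, and an integer $t$ also denotes the slot $t\bmod T$. If $t=qm+j$ with $0\le j<m$, we call $t$ \emph{cell} $j$ of \emph{generation} $q$. Number the executed instructions $\kappa=0,1,2,\dots$. Cell $0$ of generation $3\kappa+1$ is the \emph{head slot} of instruction $\kappa$. The program thus fits exactly twice around the ring. All other slots are \emph{ordinary}.

Each slot has a \emph{first} and a \emph{second} point. For now the points are abstract objects; they receive coordinates in Section~\ref{sec:points}. Each point $p$ has a value $\val(p)$. In an ordinary slot the first point has value $+1$ and the second has value $-1$. In a head slot both have value $+1$; the first is called the \emph{fire} point and the second the \emph{idle} point. For a set $A$ of slot points let $e(A)=\sum_{p\in A}\val(p)$. We call $A$ \emph{regular} if it consists of one point from each of $m$ or $m+1$ consecutive slots. These slots form its \emph{window}.

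\paragraph{The intended run.}
Let $t^*=(3\kappa^*+1)m$, where $\kappa^*$ is the number of the instruction at which the program halts. For $-m\le t\le t^*$ we define the \emph{chosen} point $p_t$ of slot $t=qm+j$. In a head slot it is the fire point if the instruction fires, and the idle point otherwise. In an ordinary slot it is the point of value
\[
+1\ \ (j=0),\qquad -1\ \ (j=1),\qquad 2b_i-1\ \ (j=2i),\qquad 1-2b_i\ \ (j=2i+1),
\]
where $1\le i\le\beta$ and $b$ is the memory after all instructions $\kappa\ge0$ with $3\kappa+1\le q$. Put
\[
R_t=\{p_{t-m},\dots,p_{t-1}\},\qquad M_t=R_t+p_t=R_{t+1}+p_{t-m}.
\]
In the intended run, the set of slot points in the first cluster goes through the states
\[
R_0,\ M_0,\ R_1,\ M_1,\ \dots,\ R_{t^*},\ M_{t^*}.
\]

The set $R_t$ contains one point for each cell, and the values in cells $2i$ and $2i+1$ cancel unless bit $i$ is halfway through a flip. We call $R_t$ \emph{critical} if $t=(3\kappa+1)m+2i+1$, where instruction $\kappa$ is $(P,D)$, it fires, and $i\in D$. Then
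\begin{equation}\label{eq:e}
e(R_t)=\begin{cases}-2\hat P_i&\text{if $R_t$ is critical},\\ 0&\text{otherwise},\end{cases}
\qquad\qquad e(M_t)=\pm1 .
\end{equation}
The window of a critical state lies between the two slots
\begin{equation}\label{eq:marks}
3\kappa m+2i\qquad\text{and}\qquad(3\kappa+1)m+2i+1 ,
\end{equation}
and the chosen points of both slots have value $\hat P_i$.

A \emph{front border} is a pair $(R_t,t)$ with $0\le t\le t^*$. A \emph{back border} is a pair $(R_{t+1},t-m)$ with $0\le t<t^*$. Every move of the intended run goes from $R$ to $R+p_a$ for a front border $(R,a)$, or from $R+p_a$ to $R$ for a back border $(R,a)$.

\paragraph{The input order.}
Put slot $t$ in \emph{block} $2t\bmod L$. We list the blocks in the order $0,\dots,L-1$. Within a block the slots come in any order, and the two points of a slot are consecutive, with the first point first. Let \emph{tick} $\tau=0,1,2,\dots$ be the $\tau$-th visit of the cyclic rule to a block, which is a visit to block $\tau\bmod L$. Since $2(t-m)\equiv2t+1\pmod L$,
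\begin{equation}\label{eq:ticks}
\text{tick $2t$ visits the block of slot $t$, and tick $2t+1$ visits the block of slot $t-m$.}
\end{equation}
Distinct slots of one block are at distance at least $L$ on the ring. So if $(R,a)$ is a border, then $R$ has no point in the block of $a$.

\subsection{The Coarse Potential}

For every instruction $(P,D)$ on the ring, whether or not it fires, and for the $l$-th element $i$ of $D$, we give the two slots \eqref{eq:marks} the \emph{mark} $l\in\{1,2,3\}$. Slots with the same mark are at distance at least $m+1$. Let
\[
y_0=\frac{m+1}{2T}=\Theta(1/m),\qquad \Lambda=\lfloor(8y_0)^{-1/3}\rfloor .
\]
We use the following affine functions of a set $A$ of slot points.
\begin{itemize}
\item For $f\in\{1,\Lambda,\Lambda^2\}$, the number $z_f\in\mathbb C=\R^2$ is the sum of $\exp(2\pi\mathrm i ft/T)$ over the points of $A$, where $t$ is the slot of the point.
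\item $\varphi$ and $\iota$ are the numbers of fire points and of idle points in $A$.
\item $Y_l^+$ and $Y_l^-$ are the numbers of points of $A$ of value $+1$ and $-1$ in slots with mark $l$.
\item $h_l$ is a sum over the fire points in $A$. The fire point of $(P,D)$ contributes $\hat P_i$ if $i$ is the $l$-th element of $D$, and $0$ if $|D|<l$.
\item $g$ equals $\sqrt{660}$, plus $\sqrt{660-220|D|}-\sqrt{660}$ for each fire point in $A$, where $(P,D)$ is its instruction.
\end{itemize}
We also need the quadratic
\begin{equation}\label{eq:Q}
Q(x,y)=(4x-4y)^2+(2x+2y-5)^2=25+20x(x-1)+20y(y-1)-24xy .
\end{equation}
The coarse potential is
\begin{align*}
F(A)={}&\sum_f|z_f|^2+(|A|-\gamma)^2+5e^2\\
&+\sum_{l=1}^3\Big[\big(Y_l^+-\tfrac12+10h_l\big)^2+\big(Y_l^--\tfrac12-10h_l\big)^2\Big]+g^2+Q(\varphi,\iota),
\end{align*}
with $\gamma$ chosen below. The first sum keeps the window together, as in the ring models of neural activity \cite{BBS}. The marks offset the term $5e^2$ in critical states.

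The function $F$ is a sum of $6+1+1+6+1+2=17$ squares of real affine functions. Hence
\[
F(A)=\|s(A)\|^2,\qquad s(A)=s(\emptyset)+\sum_{p\in A}v_p\in\R^{17},\qquad\|v_p\|=O(1).
\]

For regular $A$, rotational symmetry shows that $\sum_f|z_f|^2$ depends only on $|A|$. Call it $Z_{|A|}$, and define $\gamma$ by
\[
Z_m+(m-\gamma)^2=Z_{m+1}+(m+1-\gamma)^2+5 .
\]
Then $\gamma=O(m)$. A regular set contains at most one point of a head slot and at most one point with each mark. Therefore $Q(\varphi,\iota)=25$ and $g^2=660-220\sum_lh_l^2$. With $Y_l=Y_l^+-Y_l^-$, the $l$-th bracket equals $\frac12+20h_lY_l+200h_l^2$. So there is a number $F^*$ such that, for all regular $A$,
\begin{equation}\label{eq:regular}
F(A)=F^*+5\big(e^2-(|A|-m)\big)+20\sum_{l=1}^3\big(h_lY_l-h_l^2\big).
\end{equation}

\begin{lemma}\label{lem:coarse}
Let $(R,a)$ be a border, let $p=p_a$, and let $p'$ be the other point of slot $a$.
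\begin{enumerate}
\item[(a)] $F(R)=F(R+p)=F^*$.
\item[(b)] Either $F(R+p')=F^*$ or $F(R+p')\le F^*-2$.
\item[(c)] $F(R+p+p')\le F^*-2$.
\item[(d)] If $p''$ lies in another slot of the block of $a$, then $F(R+p'')$ and $F(R+p+p'')$ are at most $F^*-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a state of the intended run, and suppose that $h_l\ne0$. Then the state contains a fire point. Its head slot lies between two slots \eqref{eq:marks} with mark $l$, and exactly $m$ slots lie between these two. If the window consists of precisely those $m$ slots, then the state is critical and $h_lY_l-h_l^2=-1$. Otherwise the state contains the chosen point of one of the two marked slots, so $Y_l=h_l$. The last term of \eqref{eq:regular} is thus $-20$ in critical states and $0$ in all other states of the run. By \eqref{eq:e}, the middle term is $20$ in critical states and $0$ in all others.

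(b) Suppose that $a$ is ordinary and $R$ is not critical. Then $e(R+p')^2=1$. If $h_l\ne0$, then $R$ already contains a point with mark $l$, so slot $a$ does not have this mark. Hence $F(R+p')=F^*$.

If $R$ is critical, then $a$ is one of the two slots \eqref{eq:marks}, say with mark $l$, and $\val(p')=-h_l$. In $R+p'$ we have $e=-3h_l$ and $Y_l=-h_l$, so \eqref{eq:regular} gives $F^*+40-40=F^*$.

If $a$ is a head slot, then $R$ is not critical and $e(R+p')=1$. The claim follows because each $h_lY_l-h_l^2$ is a nonpositive integer.

(c) We have $F(R+p+p')=F(R+p)+F(R+p')-F(R)+2\langle v_p,v_{p'}\rangle$. In an ordinary slot $\langle v_p,v_{p'}\rangle=3+1-5=-1$. In a head slot it equals $3+1+5-16+4=-3$. Now use (a) and (b).

(d) Let $c$ be the midpoint of the window of $R$. Then
\[
z_f(R)=\mu_f\exp(2\pi\mathrm ifc/T),\qquad\mu_f=\sum_{t\text{ in the window}}\cos\frac{2\pi f(t-c)}{T}.
\]
The distance from $c$ to $a$ on the ring is $y_0T$. Let $yT$ be the distance from $c$ to the slot of $p''$. Then $yT\ge L-(m+1)/2$, so $2y_0\le y\le1/2$.

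The vectors $v_p$ and $v_{p''}$ agree in the coordinate $|A|-\gamma$. Apart from this coordinate and the $z_f$, all coordinates of $s(R)$ are $O(1)$. Thus
\begin{align*}
F(R+p'')-F(R+p)&=2\langle s(R),v_{p''}-v_p\rangle+O(1)\\
&=-4\sum_f\mu_f\big(\sin^2(\pi fy)-\sin^2(\pi fy_0)\big)+O(1).
\end{align*}
Put $\theta=\pi\Lambda^2y_0$. Then $\theta=\Theta(m^{-1/3})$, $\theta\le\pi/(8\Lambda)$, and $m\cos2\theta\le\mu_f\le m$ for all three $f$. Take the largest $f$ with $fy\le1/2$. If $f=\Lambda^2$, then $\pi fy\ge2\theta$ because $y\ge2y_0$. Otherwise $\pi fy>\pi/(2\Lambda)\ge2\theta$. In both cases the sum over $f$ is at least
\[
m\cos2\theta\,\sin^22\theta-m\theta^2\big(1+\Lambda^{-2}+\Lambda^{-4}\big)=(3-o(1))\,m\theta^2=\Omega(m^{1/3}).
\]
So $F(R+p'')\le F^*-\Omega(m^{1/3})$. By (a), $F(R+p+p'')=F(R+p'')+2\langle v_p,v_{p''}\rangle$, and the last term is $O(1)$. Both claims follow since $m$ is large.
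\end{proof}

\subsection{The Fine Potential}

Lemma~\ref{lem:coarse} leaves undecided only the moves between $R$ and $R+p$, where $(R,a)$ is a border and $p$ lies in slot $a$. For a function $\Psi$, we call $\Psi(R+p)-\Psi(R)$ the \emph{field} of $p$ at this border. We may use any function of the form
\begin{equation}\label{eq:admissible}
\Psi(A)=\ell(A)+\langle s(A),r(A)\rangle+\|\rho(A)\|^2 ,
\end{equation}
where $\ell$, $r$ and $\rho$ are affine with values in $\R$, $\R^{17}$ and $\R^3$. We call such functions \emph{admissible}, and \emph{simple} if $\rho=0$. The simple functions form a vector space. It contains the product of any affine function with any of $1$, $|A|$, $e$, $\varphi$, $\operatorname{Re}z_1$ and $\operatorname{Im}z_1$, since each of these is a constant plus a linear combination of the coordinates of $s$.

We first show that a simple function can depend almost arbitrarily on the position of the window.

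\begin{lemma}\label{lem:timing}
Assign a real number to every window of length $m$ or $m+1$, such that the assignment is invariant under rotation by $T/2$. Then some simple function takes on every regular set the value assigned to its window.
\end{lemma}

\begin{proof}
Consider the space of complex sequences $(c_t)_{t\in\Z_T}$ with $c_{t+T/2}=-c_t$. Taking sums over windows of length $m$ is a linear map of this space to itself. A sequence in its kernel has period $m$, hence period $T/2$, and so it is zero. The map is therefore bijective.

Let $\omega(W)$ be the number assigned to a window $W$ of length $m$. The value $z_1(W)$ of $z_1$ on this window is nonzero and changes sign under rotation by $T/2$. We can thus choose $(c_t)$ with
\[
\sum_{t\in W}c_t=\omega(W)\,z_1(W)/|z_1(W)|^2\qquad\text{for all such }W.
\]
Let $c(A)$ be the sum of $c_t$ over the points of $A$. The simple function $\operatorname{Re}\big(\overline{z_1(A)}\,c(A)\big)$ is correct on all windows of length $m$.

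Since $\gcd(m+1,T)=1$, taking sums over windows of length $m+1$ is a bijection of $\R^{\Z_T}$: a sequence in its kernel is constant, hence zero. We can therefore correct the values on windows of length $m+1$ by adding $(|A|-m)\,c'(A)$ for a suitable real sequence $(c'_t)$.
\end{proof}

\begin{lemma}\label{lem:fine}
There is an admissible function $\Psi$ with the following properties.
\begin{enumerate}
\item[(a)] At a front border, the chosen point has field at least $3^{-m}$. If the chosen point is the second one, then the first has field at most $-3^{-m}$.
\item[(b)] At a back border, both points have field at most $-3^{-m}$.
\end{enumerate}
The coefficients of $\ell$, $r$ and $\rho$ are at most $2^{\poly(m)}$ in absolute value, and can be computed from the program to any polynomial number of bits in polynomial time.
\end{lemma}

\begin{proof}
Put $U=7T$. We define five functions and compute their fields. We then check (a) and (b) for their sum, and finally make the sum admissible. When a head slot is under discussion, $\chi\in\{0,1\}$ denotes the price of its instruction.

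\medskip\noindent\emph{Copying.}
For $q\in\Z_3$, let $n_q(A)$ be the number of points of $A$ in generations congruent to $q$. Let $\xi_q(A)$ be the sum of $\val(p)\,3^{-j}$ over these points, where $j$ is the cell of $p$. Put
\[
\Psi_1=\sum_{q\in\Z_3}n_q\,\xi_{q-1}.
\]
Let $t=qm+j$. On sets whose slots lie among $t-m,\dots,t$, only the term $n_q\xi_{q-1}$ can be nonzero. At the front border $(R_t,t)$, both points therefore have field
\[
\xi:=\sum_{j'=j}^{m-1}\val\big(p_{(q-1)m+j'}\big)\,3^{-j'} .
\]
This number has the sign of $\val(p_{t-m})$, and $\frac123^{-j}<|\xi|<\frac32$. At the back border $(R_{t+1},t-m)$ the fields are $\pm(j+1)3^{-j}$, which is at most $1$.

\medskip\noindent\emph{Default choice.}
Let $\Psi_2(A)$ be twice the number of second points in $A$. First points have field $0$, and second points have field $2$.

\medskip\noindent\emph{Weights.}
Put $w(p)=w_i/2$ if $p$ lies in cell $2i$ with $i\ge1$, and $w(p)=0$ otherwise. Let
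\[
\Psi_3(A)=U\,e(A)\Big(\sum_{p\in A}w(p)-\frac12\sum_iw_i\Big)-U\sum_{p\in A}w(p)\val(p).
\]
The expression in parentheses vanishes on every $R_t$. So the field of $p$ at a border $(R,a)$ is $U\,e(R)\,w(p)$. By \eqref{eq:e}, this is zero with one exception: at the back border of cell $2i$ of generation $3\kappa$, if instruction $\kappa$ fires and flips bit $i$, both points have field $-Uw_i\hat P_i$.

\medskip\noindent\emph{Instructions.}
Let $(P,D)$ be instruction $\kappa$. We define coefficients $c(p)$ as follows, where $[\,\cdot\,]$ denotes an indicator.
\begin{itemize}
\item If $P_i$ is defined, then a point $p$ in cell $2i$ of generation $3\kappa$ has
\[
c(p)=Uw_i\hat P_i\,[\,i\in D\,]-2\,[\,\val(p)\ne\hat P_i\,].
\]
\item If $i\in D$, then the first points of cells $2i$ and $2i+1$ of generation $3\kappa+1$ have $c(p)=-2\hat P_i$ and $c(p)=2\hat P_i$, respectively. This is twice the value that the cell takes if the instruction fires.
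\end{itemize}
All other coefficients are zero. Put
\[
\Psi_4(A)=\varphi(A)\sum_{p\in A}c(p)-U\cdot\#\{p\in A:\ p\text{ lies in a head slot of the drain}\}.
\]
A point $p$ of an ordinary slot has field $c(p)$ if $R$ contains a fire point, and $0$ otherwise. So the coefficients in generation $3\kappa$ appear only at back borders, those in generation $3\kappa+1$ appear only at front borders, and they appear there exactly when instruction $\kappa$ fires.

At the front border of a head slot, the window of $R$ is generation $3\kappa$. Let $\zeta$ be the number of bits that disagree with $P$. By the definition of the price, the fire point has field $(U\chi-2\zeta)-U\chi=-2\zeta$. The idle point has field $-U\chi$. At the back border of a head slot, at most six points of $R$ have a nonzero coefficient, and each of these is $\pm2$. So the fire point has field at most $12-U\chi$, and the idle point has field $-U\chi$.

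\medskip\noindent\emph{Propulsion.}
Define $\omega_0=0$ and
\[
\omega_{t+1}=\omega_t+14-U\,[\,t-m\text{ is a head slot of the drain}\,].
\]
Any $T/2$ consecutive slots contain exactly one head slot of the drain, and $U=14\cdot T/2$. Hence $(\omega_t)$ has period $T/2$. By Lemma~\ref{lem:timing}, there is a simple function $\Psi_5$ with value $\omega_t$ on both of the windows $\{t-m,\dots,t-1\}$ and $\{t-m,\dots,t\}$. Its fields at front borders are $0$. At back borders they are $-14$ for ordinary slots and $-14+U\chi$ for head slots.

\medskip\noindent\emph{The sum.}
Consider $\Psi_1+\dots+\Psi_5$ at a front border $(R_t,t)$.
\begin{itemize}
\item The first point of an ordinary slot has field $\xi$ if $\val(p_t)=\val(p_{t-m})$, and $\xi+2\val(p_t)$ if the cell is being flipped. In both cases the field has the sign of $\val(p_t)$.
\item A fire point has field $\xi-2\zeta$. Here $\frac12<\xi<\frac32$, because cell $0$ always has value $+1$. The field is positive exactly when the instruction fires.
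\item A second point has field $\xi+2>\frac12$, unless it is an idle point of the drain. Such a point is never chosen, since the program is proper.
\end{itemize}
At the back border of an ordinary slot, the terms $\mp Uw_i\hat P_i$ from $\Psi_3$ and $\Psi_4$ occur together and cancel. Both fields are thus at most $1+2-14$. At the back border of a head slot the terms $\mp U\chi$ cancel, and both fields are at most $1+12-14=-1$. So the sum satisfies (a) and (b), even with $\frac323^{-m}$ in place of $3^{-m}$.

\medskip\noindent\emph{Admissibility.}
The functions $\Psi_2,\dots,\Psi_5$ are simple. To handle $\Psi_1$, put $\rho_q=(3^mn_q+3^{-m}\xi_{q-1})/\sqrt2$ for $q\in\Z_3$. Then
\[
\|\rho\|^2=\Psi_1+\frac{9^m}{2}\sum_qn_q^2+\frac{9^{-m}}{2}\sum_q\xi_q^2 .
\]
On regular sets, the middle term depends only on the window and is invariant under rotation by $T/2$. By Lemma~\ref{lem:timing} it agrees on these sets with a simple function $\Psi_6$. The last term lies in $[0,4\cdot9^{-m}]$ on regular sets, so it changes each field by at most $4\cdot9^{-m}\le\frac123^{-m}$. Therefore
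\[
\Psi=\|\rho\|^2-\Psi_6+\Psi_2+\Psi_3+\Psi_4+\Psi_5
\]
is admissible and satisfies (a) and (b).

The definition of $\Psi$ uses only the text of the program, not its execution. The coefficients from Lemma~\ref{lem:timing} solve nonsingular linear systems of size at most $T$ whose matrices have entries $0,\pm1$. This gives the last claim.
\end{proof}

\subsection{From Potentials to Points}\label{sec:points}

After the program halts we no longer control the slot points. To preserve the answer, we add four \emph{accepting} and four \emph{rejecting latch points}. The slot points and latch points together are the $2T+8$ \emph{active} points. The functions $s$, $\ell$, $r$ and $\rho$ ignore the latch points. For a set $A$ of active points, let $\alpha(A)$ be the number of fire points of the accept instruction in $A$, plus half the number of accepting latch points in $A$. Define $\alpha'(A)$ in the same way for reject.

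We choose three parameters, in this order. First, $K=C\sqrt T$ for a large absolute constant $C$. Second, $\lambda>0$ is a small constant depending on $\delta$, and we put $N=\lceil T/\lambda^2\rceil$. Third, $\varepsilon=2^{-\poly(m)}$ is sufficiently small.

\paragraph{Active points.}
Define an affine map into $\R^{1+17+3+2+1}=\R^{24}$ by
\begin{align*}
S(A)=\Big(\ &\frac N4+\frac{4\varepsilon}{N}\,\ell,\quad s+\varepsilon r,\quad\sqrt{2\varepsilon}\,\rho,\\
&K(4\alpha-4\alpha'),\quad K(2\alpha+2\alpha'-5),\quad\varepsilon^{2/3}\big(|A\cap R_0|-|A\setminus R_0|\big)\Big).
\end{align*}
We place the active point $p$ at $S(\{p\})-S(\emptyset)$. At most $12$ active points contribute to $\alpha$ or $\alpha'$, and these have norm $O(\sqrt T)$. All others have norm $O(1)$. If $\mathbf e_1$ is the first unit vector, then $\|S(A)-\frac N4\mathbf e_1\|=O(T)$ for every $A$. Expanding the square gives
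\begin{equation}\label{eq:S}
\|S(A)\|^2=\frac{N^2}{16}+F(A)+K^2Q(\alpha,\alpha')+2\varepsilon\Psi(A)+E(A),
\end{equation}
where $0\le E(A)\le\varepsilon^{4/3}\,2^{\poly(m)}$. We take $\varepsilon$ so small that, for all $A$,
\begin{equation}\label{eq:eps}
E(A)\le\varepsilon\,3^{-m}\qquad\text{and}\qquad|2\varepsilon\Psi(A)+E(A)|\le\tfrac14 .
\end{equation}

\paragraph{Anchors.}
We add $N-m$ \emph{anchors of side $1$} with sum $S(\emptyset)$, and $N+1-(2T+8-m)$ \emph{anchors of side $2$} with sum $-S(A_{\rm all})$, where $A_{\rm all}$ is the set of all active points. There are now $n=2N+1$ points, and they sum to zero. For fixed $\delta$, this number is $O(\sigma^2)$. The anchors and latch points go at the end of the input list.

Let $u=(\frac14,0,\dots,0,\lambda^2)$. All but $\lceil\lambda N\rceil$ anchors of side $1$ are placed at $u$, and they form the set $G_1$. All but $\lceil\lambda N\rceil$ anchors of side $2$ are placed at $-u$, and they form $G_2$. On each side, the remaining anchors share the one position that gives the required sum. This position is within $O(T+\lambda^2N)/(\lambda N)=O(\lambda)$ of $u$ or $-u$, respectively. So all anchors of side $1$ are within $O(\lambda)$ of $\mathbf e_1/4$, and all anchors of side $2$ are within $O(\lambda)$ of $-\mathbf e_1/4$. Coinciding points are separated at the end of the proof.

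By \emph{state} $A$ we mean the clustering whose first cluster consists of the active points in $A$ and the anchors of side $1$. This cluster has size $N-m+|A|$ and sum $S(A)$.

\begin{lemma}\label{lem:threshold}
Consider any move from any state $A$. It is improving if and only if it changes the squared norm of the sum of the first cluster by more than a threshold $\vartheta$, where:
\begin{enumerate}
\item[(a)] $\vartheta=0$ if $|A|=m$ and the first cluster grows, or if $|A|=m+1$ and it shrinks;
\item[(b)] $|\vartheta|\le\frac12$ if $|A|=m+1$ and the first cluster grows;
\item[(c)] $|\vartheta|\le2T$ in all cases.
\end{enumerate}
Moreover, no move of an anchor is improving.
\end{lemma}

\begin{proof}
Let $\Pi$ and $\Pi'$ be the products of the two cluster sizes before and after the move. By \eqref{eq:two}, we have $\vartheta=\|S(A)\|^2(\Pi'-\Pi)/\Pi$. For small $\lambda$ we have $\|S(A)\|^2\le N^2/8$ and $\Pi\ge N^2/2$, so $|\vartheta|\le|\Pi'-\Pi|/4$. The difference $|\Pi'-\Pi|$ is $0$ in (a), it is $2$ in (b), and it is always at most $4T+18$.

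Moving an anchor changes the squared norm by $-N/8+O(\lambda N)$. For small $\lambda$ this is less than $-3T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
\emph{Seeding.}
Both $G_1$ and $G_2$ have $(1-O(\lambda))N$ points. Uniform seeding therefore picks one seed from each with probability $1/2-O(\lambda)$. Under $k$-means++, the first seed lies in $G_1\cup G_2$ with probability $1-O(\lambda)$. The squared distances from this seed to the points of the opposite set sum to at least $(1-O(\lambda))N/4$. Those to all other points sum to $O(\lambda N+T)=O(\lambda N)$. This proves (a) for small $\lambda$.

With seeds $u$ and $-u$, a point $x$ starts in the first cluster if $\langle x,u\rangle>0$, and in the second if $\langle x,u\rangle<0$. Every anchor starts on its own side. For an active point, $\langle x,u\rangle$ differs from $\pm\lambda^2\varepsilon^{2/3}$ by at most $\varepsilon\,2^{\poly(m)}$, and the sign is positive exactly for the points of $R_0$. The method thus starts in state $R_0$. By Lemma~\ref{lem:threshold}, no anchor ever moves.

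\medskip\noindent\emph{The run.}
We show by induction that tick $2t$ leads from $R_t$ to $M_t$, and that tick $2t+1$ leads from $M_t$ to $R_{t+1}$, until $M_{t^*}$ is reached.

In all earlier states of the intended run, $\alpha=\alpha'=0$. By \eqref{eq:Q}, moving a slot point then leaves $Q(\alpha,\alpha')$ unchanged. Adding a latch point lowers it by $5$, and so is not improving. From \eqref{eq:S}, \eqref{eq:eps} and Lemma~\ref{lem:threshold} we get two rules for the slot points in these states.
\begin{itemize}
\item Adding a point that lowers $F$ by at least $2$ lowers $\|S\|^2$ by at least $3/2$. It is not improving.
\item Suppose that a move between $R$ and $R+p$ preserves $F$ and changes $\Psi$ by at least $3^{-m}$ in absolute value. Then it is improving if and only if it increases $\Psi$.
\end{itemize}
By \eqref{eq:ticks}, each tick visits the block of $a$ for the current border $(R,a)$. By Lemma~\ref{lem:coarse}(d), the points in the other slots of this block do not move, whether they are visited before or after slot $a$.

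At a front border, the tick starts in state $R$. If the first point of slot $a$ is not the chosen one, then it stays out by Lemmas~\ref{lem:coarse}(b) and~\ref{lem:fine}(a). The chosen point enters by Lemmas~\ref{lem:coarse}(a) and~\ref{lem:fine}(a). If the other point is visited after this, then it stays out by Lemma~\ref{lem:coarse}(c).

At a back border, the tick starts in state $R+p_a$. If the other point of the slot is visited before $p_a$, then it stays out by Lemma~\ref{lem:coarse}(c). The point $p_a$ leaves by Lemmas~\ref{lem:coarse}(a) and~\ref{lem:fine}(b). If the other point is visited after this, then it stays out by Lemmas~\ref{lem:coarse}(b) and~\ref{lem:fine}(b).

The method thus reaches $M_{t^*}$ after $2t^*+1\ge\kappa^*+1$ iterations.

\medskip\noindent\emph{The answer.}
In any state, moving an active point changes $F$ by $O(T)$, with a constant that does not depend on $C$. By \eqref{eq:S}, \eqref{eq:eps} and Lemma~\ref{lem:threshold}(c), we can choose $C$ so that a move that changes $Q(\alpha,\alpha')$ by at least $5$ in absolute value is improving if and only if it increases $Q(\alpha,\alpha')$.

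Suppose that the program accepts. Then $\alpha=1$ and $\alpha'=0$ in $M_{t^*}$. As long as $\alpha\ge1$ and $\alpha'=0$, equation \eqref{eq:Q} shows that every move raising $\alpha$ is improving, and that no move raising $\alpha'$ is. Before $p_{t^*}$ is visited again, every other point is visited exactly once. During this time $\alpha$ cannot decrease, and all four accepting latch points join the first cluster. We then have $\alpha\ge3$. From here on, any move lowering $\alpha$ lowers $Q(\alpha,\alpha')$ by more than $5$, so no such move is made.

Hence the accepting latch points end in the first cluster and the rejecting ones end in the second. If the program rejects, the roles are exchanged. We take $x^*$ to be an accepting latch point.

\medskip\noindent\emph{Rounding.}
Every comparison of distances or gains that we used holds with a margin of $2^{-\poly(m)}$. All points have norm at most $\poly(m)$, and can be computed to any polynomial number of bits in polynomial time. We may therefore replace them by distinct rational points of polynomial bit length without affecting these comparisons. The seeding probabilities change by an arbitrarily small amount.
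\end{proof}

\section{Strongly Polynomial Upper Bound}

We now prove Theorem~\ref{thm:upper}. The method need not visit Voronoi partitions, but we can still measure its progress against their costs. The \emph{Voronoi partition} of centers $c_1,\dots,c_k$ assigns each point to its nearest center, with ties going to the smallest index. Some parts may be empty.

For $M\ge r\ge2$, any $M$ real polynomials of degree at most $2$ in $r$ variables have at most $(100M/r)^r$ sign patterns \cite[Theorem~6.2.1]{Matousek}. A Voronoi partition is determined by the signs of the $n\binom k2$ polynomials $\|x-c_i\|^2-\|x-c_j\|^2$ in $kd$ variables. Repeating polynomials if necessary so that $M\ge r$, we see that there are at most $(50nk)^{kd}$ Voronoi partitions.

The first lemma says that a greedy move achieves a polynomial fraction of the gain of a whole iteration of Lloyd's method.

\begin{lemma}\label{lem:lloyd}
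Let $\mathcal C$ be a clustering in which the largest gain of a move is $\Delta>0$. Let $\mathcal C'$ be the Voronoi partition of the means $c_i=\cm(C_i)$. Then
\[
0\le\Phi(\mathcal C)-\Phi(\mathcal C')\le n^3\Delta .
\]
\end{lemma}

\begin{proof}
Neither assigning points to their nearest centers nor replacing centers by means increases the cost. This gives the first inequality.

Let $K_i=C_i\cap C'_i$ and $D_i=C_i\setminus C'_i$. A point $x\in D_i$ satisfies $\|x-c_j\|\le\|x-c_i\|$ for some $j\ne i$. If $|C_i|\ge2$, then \eqref{eq:gain} gives $\|x-c_i\|^2\le n\Delta$. If $|C_i|=1$, this holds trivially.

If $K_i\ne\emptyset$, then $|K_i|(\cm(K_i)-c_i)=-\sum_{x\in D_i}(x-c_i)$. By the Cauchy--Schwarz inequality,
\[
\Phi(C_i)-\Phi(K_i)=\sum_{x\in D_i}\|x-c_i\|^2+\frac1{|K_i|}\Big\|\sum_{x\in D_i}(x-c_i)\Big\|^2\le n\sum_{x\in D_i}\|x-c_i\|^2 .
\]
The resulting bound also holds if $K_i=\emptyset$. Since $K_i\subseteq C_i'$, we have $\Phi(K_i)\le\Phi(C'_i)$. Summing over $i$ completes the proof.
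\end{proof}

The next lemma removes any dependence on the coordinates. It is a special case of a lemma of Goemans (see Radzik \cite{Radzik}), and we include a short proof.

\begin{lemma}\label{lem:halving}
Let $\mathcal C^*,\mathcal C^1,\dots,\mathcal C^q$ be partitions of the points, and let $g_i=\Phi(\mathcal C^i)-\Phi(\mathcal C^*)$. If all $g_i$ are positive and $g_{i+1}\le g_i/2$ for all $i<q$, then $q=O(n^3\log n)$.
\end{lemma}

\begin{proof}
Consider the list of at most $n^3$ numbers $\|x-y\|^2/j$, where $\{x,y\}$ is a pair of points and $1\le j\le n$. By \eqref{eq:pairs}, each $g_i$ is a combination of these numbers with coefficients in $\{-1,0,1\}$. Each subset sum of $g_1,\dots,g_q$ is thus a combination with integer coefficients between $-q$ and $q$. The subset sums are distinct, because $g_i>\sum_{i'>i}g_{i'}$. Hence $2^q\le(2q+1)^{n^3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
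For a clustering $\mathcal C$, let $v(\mathcal C)$ be the largest cost of a Voronoi partition that does not exceed $\Phi(\mathcal C)$. It exists because the Voronoi partition of the means of $\mathcal C$ costs at most $\Phi(\mathcal C)$. Along an improving sequence $v$ never increases. The sequence therefore splits into at most $(50nk)^{kd}$ \emph{phases} on which $v$ is constant.

Fix a phase, and consider the gap $\Phi(\mathcal C)-v(\mathcal C)$. It decreases with every move within the phase, and so it is positive before each such move. By Lemma~\ref{lem:lloyd}, it is at most $n^3\Delta$. A greedy move within the phase thus multiplies the gap by at most $1-n^{-3}$, and $n^3$ such moves at least halve it. By Lemma~\ref{lem:halving}, the phase contains $O(n^6\log n)$ greedy moves. Adding the moves between phases gives the first claim.

Under reshuffling, consider a sweep that does not start in a local optimum. Conditioned on the past, with probability at least $1/n$ its first point has a greedy move, and then a greedy move is made. The expected number of such sweeps is therefore at most $n$ times the bound on the number of greedy moves.
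\end{proof}

\section{Discussion}

For fixed $k$ and $d$, the worst-case behavior of the Hartigan--Wong method depends on the order in which it visits the points. In input order it can simulate polynomial space. After reshuffling it has an $n^{O(kd)}$ bound, as Lloyd's method does.

\paragraph{Worst-case construction.}
We made no effort to minimize the dimension. It would be interesting to know whether the cyclic rule is already exponential for two clusters in the plane, and whether $2^{\Omega(\sqrt n)}$ can be improved to $2^{\Omega(n)}$. Our instances rely on exponentially small gains, so they say nothing about implementations with fixed floating-point precision. Some such fragility is unavoidable, since for fixed $k$ and $d$ the smoothed running time is polynomial under every pivot rule \cite{MvR}.

\paragraph{Shuffling once.}
The proof of Theorem~\ref{thm:upper} applies to every rule that makes a greedy move with inverse polynomial probability, such as choosing an improving move uniformly at random. It uses fresh randomness in every sweep. The lower bound, on the other hand, needs one particular order. We do not know what happens if the points are shuffled once and then scanned cyclically.

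\paragraph{Short improving sequences.}
Manthey and van Rhijn \cite{MvR} asked whether, on the line, every clustering has an improving sequence of polynomial length that ends in a local optimum. Theorem~\ref{thm:upper} gives a positive answer for every fixed $k$, and in every fixed dimension. We leave the question open for $k$ growing with $n$.

\end{document}
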